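# A Short Proof That Training-Free Targeted Flow Is Asymptotically Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Qu and Liu that the Training-Free Targeted Flow (TFTF) sampler converges almost surely to its target conditional distribution. The existing proof uses the Fokker–Planck equation, uniqueness for that equation, and a strong law for particle filters. Ours invokes none of these. One application of the chain rule, along a fixed noise path, identifies the marginals of the deterministic and stochastic stages together. The particle error is then a finite sum of errors of conditionally independent averages. Beyond basic probability, we quote only Hoeffding's inequality and the standard dependence of an ODE solution on its data. The proof requires no continuity of the likelihood, the terminal flow map or the test function, and it also covers the nested sampler.

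## 1. Introduction

A flow matching model (Lipman et al., 2023; Liu et al., 2023) turns Gaussian noise into a sample from a data distribution $p=p_{\rm data}$. Given a likelihood $L(x)=\tilde p(y|x)$, one would like to sample from $p_{\rm data}(\cdot|y)\propto Lp$ with the same model. The TFTF algorithm of Qu and Liu (2026) does so in three stages: an ODE, a guided SDE with reweighting and resampling, and the ODE again. Their main theorem says that, if the weights are bounded, the output converges almost surely to $p_{\rm data}(\cdot|y)$ as the number of particles grows.

Two facts lie behind this theorem. The unguided dynamics must end at $p$, and the dependent particles must obey a law of large numbers. The usual proof of the first fact expresses the score through the velocity, checks that two families of densities solve the same Fokker–Planck equation, and concludes by uniqueness. Qu and Liu follow this route and leave uniqueness implicit. For the second fact they cite a general convergence theorem (Chopin and Papaspiliopoulos, 2020, Proposition 11.4). To apply it, they assume that the likelihood and the terminal flow map are continuous.

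In this paper, we prove both facts directly. For the first, we draw a data point, follow a process that knows this point until time $s$, and then hand over to the sampler. The noise cancels when the endpoint is differentiated in $s$. What remains is the data point minus its conditional mean, multiplied by a factor that carries no further information about it. Hence the law of the endpoint does not depend on $s$. For the second, we use the classical device of leaving the particle estimates unnormalized until the end (Del Moral, 2004).

This proof is simpler in three respects. First, no partial differential equation occurs, so there is no uniqueness theorem to prove or quote. Second, the noise may vanish, so one calculation handles all three stages. Third, the final ODE and its weight enter only as the terminal value of a recursion, which removes the continuity assumptions. The handover argument is the main contribution. Section 4 credits the earlier ideas on which both parts draw.

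## 2. Background

### 2.1. Flow Matching Models

Let $\xi\sim p$ and $\zeta\sim\mathcal N(0,I)$ be independent vectors in $\mathbb R^d$, and put $\tilde X(t)=t\xi+(1-t)\zeta$. As in Qu and Liu (2026), the velocity is the exact regression function $v(x,t)=\mathbb E[\xi-\zeta\mid\tilde X(t)=x]$. This definition requires $\mathbb E|\xi|<\infty$, which is our only assumption on $p$.

For $t<1$, with $\gamma(x)=e^{-|x|^2/2}$, Bayes' formula gives

$$
m(x,t):=\mathbb E[\xi\mid \tilde X(t)=x]=\frac{\int z\,\gamma\big(\frac{x-tz}{1-t}\big)\,p(dz)}{\int \gamma\big(\frac{x-tz}{1-t}\big)\,p(dz)},
\qquad v(x,t)=\frac{m(x,t)-x}{1-t}. \tag{1}
$$

Since $\gamma$ and $\nabla\gamma$ are bounded, dominated convergence shows that $m$ and $\nabla_x m$ are continuous on $\mathbb R^d\times[0,1)$. If $|\xi|\le r$, then (1) and its derivative give

$$
|m|\le r,\qquad \|\nabla_x m\|=\frac{t}{(1-t)^2}\,\big\|\operatorname{Cov}(\xi\mid\tilde X(t)=x)\big\|\le\frac{r^2}{(1-t)^2}. \tag{2}
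$$

### 2.2. Perturbations along an ODE Path

Consider $u'=F(u,s)$, where $F$ and $\nabla_uF$ are continuous on $\mathbb R^d\times[0,\tau]$. We use two textbook facts (Hartman, 2002, Chapters II and V).

**(a)** Suppose that $\|\nabla_uF\|\le\Lambda$. Let $\Psi_s(u)$ be the value at time $\tau$ of the solution that equals $u$ at time $s$. Then $\Psi$ is defined everywhere, is $C^1$ in $(s,u)$, and satisfies $\|\nabla\Psi_s\|\le e^{\Lambda\tau}$.

**(b)** Suppose that $u'=F(u,s)$ and $u_r'=F_r(u_r,s)$ on $[0,\tau]$, with $u_r(0)=u(0)$. If the $F_r$ are continuous and converge to $F$ locally uniformly, then $u_r\to u$ uniformly. This is Grönwall's inequality in the tube of radius one around $u$.

In (a), $\Psi_s(u(s))$ is constant along every solution, so $\partial_s\Psi_s=-(\nabla\Psi_s)F$. For any $C^1$ curve $z$, the chain rule therefore gives the Alekseev–Gröbner identity

$$
\frac{d}{ds}\Psi_s(z(s))=\nabla\Psi_s(z(s))\,\big[z'(s)-F(z(s),s)\big]. \tag{3}
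$$

### 2.3. Independent Averages

If $\bar V$ is the average of $K$ independent random variables with values in $[0,D]$, then for every $\varepsilon>0$ (Hoeffding, 1963),

$$
\mathbb P\big(|\bar V-\mathbb E\bar V|>\varepsilon\big)\le 2e^{-2K\varepsilon^2/D^2}. \tag{4}
$$

## 3. Asymptotic Exactness of Conditional Sampling

### 3.1. The Unguided Flow

Fix $0<t_0<\dots<t_N<1$. These are the times $t_{n_1},\dots,t_{n_2}$ of Qu and Liu. Let $\alpha\ge0$ be integrable on $[t_0,t_N]$, extend it by zero, and put $\sigma(t)^2=2(1-t)\alpha(t)$. The three unguided stages then form a single equation:

$$
dX=\big\{v(X,t)+\alpha(t)[\,t\,v(X,t)-X\,]\big\}\,dt+\sigma(t)\,dB,\qquad X(0)\sim\mathcal N(0,I), \tag{5}
$$

where $B$ is a Brownian motion independent of $X(0)$. The definition of TFTF presupposes that this equation has a solution with continuous paths on $[0,1]$. Remark 2 in Appendix A shows that this is automatic.

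**Proposition 1** (Proof in Appendix A). *For every $t\in[0,1]$, $X(t)$ has the law of $\tilde X(t)$. In particular, $X(1)\sim p$.*

### 3.2. Training-Free Targeted Flow

**Proposals and weights.** Let $L\ge0$ be measurable, with $0<\int L\,dp<\infty$. We use the following notation:

- $h_n(\cdot|x)$ is the transition law of (5) from $t_{n-1}$ to $t_n$.
- $q_n(\cdot|x)$ is the proposal for the same step. Qu and Liu obtain it by adding a likelihood gradient to $v$ in (5), but any Markov kernel will do.
- $T$ is the ODE flow from $t_N$ to $1$, so that $X(1)=T(X(t_N))$.
- $\ell_n(x)=L\big(x+(1-t_n)v(x,t_n)\big)$ is the look-ahead likelihood.

The intermediate weights and the final incremental weight are

$$
w_0=\ell_0,\qquad w_n(x,x')=\frac{\ell_n(x')\,h_n(x'|x)}{\ell_{n-1}(x)\,q_n(x'|x)},\qquad \rho(x)=\frac{L(T(x))}{\ell_N(x)} .
$$

When these ratios are finite, a denominator can vanish only together with its numerator, and we read $0/0$ as $0$. The proof uses the definitions only in the form

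$$
w_0=\ell_0,\qquad \ell_{n-1}(x)\,w_n(x,x')\,q_n(dx'|x)=\ell_n(x')\,h_n(dx'|x),\qquad \ell_N\,\rho=L\circ T. \tag{6}
$$

It therefore applies unchanged to other look-ahead functions, such as $\ell_n+\epsilon$.

**Algorithm 1** (TFTF; Qu and Liu, 2026).

1. Draw $K$ independent copies $X_0^{(k)}$ of $X(t_0)$, and set $W_0^{(k)}=w_0(X_0^{(k)})$.
2. For $n=1,\dots,N$, and independently for each $k$ given the past:
   - choose a parent $j$ with probability proportional to $W_{n-1}^{(j)}$;
   - draw $X_n^{(k)}\sim q_n(\cdot|X_{n-1}^{(j)})$;
   - set $W_n^{(k)}=w_n(X_{n-1}^{(j)},X_n^{(k)})$.
3. Return the probability measure $\hat p_K$ with mass proportional to $W_N^{(k)}\rho(X_N^{(k)})$ at $T(X_N^{(k)})$.

A vector of weights that are all zero is normalized to the uniform distribution. The proof shows that, almost surely, this convention is needed for only finitely many $K$.

**Asymptotic accuracy.** The main theorem of Qu and Liu (2026, Section 3.2) is the case $\phi\in\mathcal C_b(\mathbb R^d)$ of the next statement.

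**Proposition 2** (Proof in Appendix B). *Suppose that $w_0,\dots,w_N$ and $\rho$ are bounded. Then, for every bounded measurable $\phi$,*

$$
\int\phi\,d\hat p_K\ \xrightarrow{\ \rm a.s.\ }\ \frac{\int L\phi\,dp}{\int L\,dp}=\mathbb E_{p_{\rm data}(\cdot|y)}[\phi]\qquad\text{as }K\to\infty .
$$

*This holds however the runs for different $K$ are coupled.*

**Remark 1.** Like the original theorem, Proposition 2 concerns the exact velocity, exact transition laws and multinomial resampling. It does not address training error, time discretization or systematic resampling.

**Distributed sampling.** Qu and Liu also study a nested sampler with many small groups of particles. Appendix C shows that the same calculation proves its convergence, including when the groups are resampled adaptively.

## 4. Related Work

Proposition 1 is an instance of the principle that replacing a drift by its conditional mean preserves marginals (Gyöngy, 1986). In generative modeling it is usually derived from a continuity or Fokker–Planck equation (Liu et al., 2023; Albergo et al., 2023). The uniqueness step appears explicitly in Gentiloni Silveri et al. (2024) and in the survey of Mirafzali and Marinescu (2026, Proposition 6.2). A second approach, due to Shaul et al. (2025), avoids the continuity equation by recovering the deterministic velocity as the small-step limit of a Markov chain. Our argument uses no time discretization and includes the noise.

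The tools in that argument are old. Benton et al. (2024) use (3) to compare a learned flow with the exact one, taking the marginals of the exact flow as known. We apply (3) along the interpolant in order to find those marginals. Stochastic versions of (3) are due to Del Moral and Singh (2020) and Hudde et al. (2024). We do not need them, because additive noise can be subtracted path by path, the simplest case of the method of Doss (1977) and Sussmann (1978). Our process that knows the data point is a continuous-time analogue of the one behind DDIM (Song et al., 2021). The handover itself can be viewed as a pathwise form of the classical duality between forward and backward equations. We are not aware of an earlier proof of Proposition 1 in this form.

On the particle side, the closest predecessor of TFTF is the Twisted Diffusion Sampler (Wu et al., 2023). Strasman et al. (2026) analyze guided diffusion samplers by propagating errors through normalized Feynman–Kac maps. The unnormalized martingale that we use instead is classical (Del Moral, 2004, Section 7.4; see also Webber, 2019), as is the conditional use of Hoeffding's inequality (see Douc et al., 2005). Whiteley et al. (2016) use this martingale to treat adaptive resampling, and Vergé et al. (2015) treat a group of particles as a single particle. Appendices B and C apply these ideas to TFTF, and we claim no novelty for the ideas themselves.

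## 5. Conclusion

The asymptotic exactness of TFTF reduces to two conditional expectation identities, (10) and (14) below. The first, together with the chain rule, shows that the unguided flow ends at the data distribution. The second, together with Hoeffding's inequality, shows that the particles recover its reweighting by the likelihood.

## Appendix A. From the Interpolant to the Stochastic Flow

### Proof of Proposition 1

**Step 1: Rescaling.** By (1), the drift in (5) is $[(1+t\alpha)\,m(X,t)-(1+\alpha)X]/(1-t)$. Its linear term is removed by the integrating factor

$$
R(t)=\exp\int_0^t\frac{1+\alpha(a)}{1-a}\,da,
$$

which satisfies, for almost every $t<1$,

$$
(tR)'=\frac{1+t\alpha}{1-t}\,R,\qquad \big((1-t)^2R^2\big)'=\sigma^2R^2. \tag{7}
$$

The first identity gives $d(RX)=m(X,t)\,d(tR)+\sigma R\,dB$. We therefore use $s=tR(t)$ as the clock; it is an increasing homeomorphism from $[0,1)$ onto $[0,\infty)$. With $t=t(s)$, put

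$$
\mu(x,s)=m\big(x/R(t),t\big),\qquad G(s)=X(0)+\int_0^t\sigma R\,dB .
$$

In this clock, $RX$ starts at $G(0)$ and solves

$$
dx(s)=\mu(x(s),s)\,ds+dG(s). \tag{8}
$$

For each path of $G$, equation (8) is an ordinary differential equation for $u=x-G$:

$$
u'=F(u,s),\qquad F(u,s)=\mu(u+G(s),s). \tag{9}
$$

The process $G$ is continuous, and its increments after time $s$ are independent of its past. By the second identity in (7), $G(s)\sim\mathcal N\big(0,(1-t)^2R(t)^2I\big)$. Take $\xi\sim p$ independent of $G$, and set

$$
Z_s=s\xi+G(s).
$$

Then $(\xi,Z_s)$ has the law of $(\xi,R(t)\tilde X(t))$, and hence

$$
\mathbb E[\xi\mid Z_s]=\mu(Z_s,s). \tag{10}
$$

To prove the proposition for $t<1$, it now suffices to show that, at each fixed time $\tau>0$, the solution of (8) started at $Z_0=G(0)$ has the law of $Z_\tau$.

**Step 2: The handover.** Suppose first that $\xi$ is bounded. By (2), $\mu$ and $\nabla_x\mu$ are bounded on $\mathbb R^d\times[0,\tau]$. Thus fact (a) applies to (9), with a nonrandom $\Lambda$.

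Let $\Phi_s(x)$ be the value at time $\tau$ of the solution of (8) started from $x$ at time $s$. In terms of the flow of (9), $\Phi_s(x)=\Psi_s(x-G(s))+G(\tau)$. In particular,

$$
\Phi_s(Z_s)=\Psi_s(s\xi)+G(\tau)
$$

is a $C^1$ function of $s$. For $g\in C_c^1(\mathbb R^d)$, identity (3) with $z(s)=s\xi$ gives

$$
\frac{d}{ds}\,g(\Phi_s(Z_s))=\nabla(g\circ\Phi_s)(Z_s)\cdot\big[\xi-\mu(Z_s,s)\big]. \tag{11}
$$

By (8), the map $\Phi_s$ is determined by the increments $(G(a)-G(s))_{s\le a\le\tau}$, which are independent of $(\xi,Z_s)$. Condition on these increments and on $Z_s$. The first factor in (11) is then fixed, and the second has mean zero by (10). Both factors are bounded by constants, so we may integrate over $s\in[0,\tau]$ and take expectations:

$$
\mathbb E\,g(\Phi_0(Z_0))=\mathbb E\,g(\Phi_\tau(Z_\tau))=\mathbb E\,g(Z_\tau).
$$

This is the required equality of laws.

**Step 3: Unbounded data and the endpoint.** For general $p$ and large $r$, let $\xi_r$ be independent of $G$, with law $p$ conditioned on $\{|z|\le r\}$. Changing $p$ changes neither $R$ nor $G$. The new regression function $m_r$ is given by (1) with both integrals restricted to $|z|\le r$. These integrals converge uniformly as $r\to\infty$, because $\gamma\le1$ and $\mathbb E|\xi|<\infty$. The limiting denominator is positive and continuous, so $m_r\to m$ locally uniformly.

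By fact (b), the corresponding solutions of (9), started at $0$, satisfy $u_r(\tau)\to u(\tau)$ almost surely. Step 2 says that $u_r(\tau)+G(\tau)$ has the law of $\tau\xi_r+G(\tau)$. Letting $r\to\infty$ shows that $u(\tau)+G(\tau)$ has the law of $Z_\tau$.

Thus $X(t)$ and $\tilde X(t)$ have the same law for all $t<1$. Both processes have continuous paths, so the same holds at $t=1$. $\square$

**Remark 2.** The existence of $X$ on $[0,1]$ follows from the same argument. Step 2 and (10) give $\mathbb E\int_0^\tau|u_r'|\,ds\le\tau\,\mathbb E|\xi_r|$. By (b) and Fatou's lemma, the maximal solution of (9) almost surely has finite length on its domain within $[0,\tau]$, so it cannot explode. Hence $X$ exists on $[0,1)$ and has the stated marginals there. It follows that $\mathbb E\int_{t_N}^1|v(X(t),t)|\,dt\le\mathbb E|\xi-\zeta|<\infty$, so $X(t)$ almost surely has a limit as $t\to1$.

## Appendix B. Asymptotic Accuracy of Algorithm 1

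### Proof of Proposition 2

After an affine change of $\phi$, we may assume that $0\le\phi\le1$. Let $C\ge1$ bound $w_0,\dots,w_N$ and $\rho$. Define, backwards in $n$,

$$
\phi_N=\rho\cdot(\phi\circ T),\qquad \phi_{n-1}(x)=\int w_n(x,x')\,\phi_n(x')\,q_n(dx'|x).
$$

Then $0\le\phi_n\le C^{N-n+1}$. By (6), $(\ell_{n-1}\phi_{n-1})(x)=\int(\ell_n\phi_n)(x')\,h_n(dx'|x)$, so $\mathbb E[(\ell_n\phi_n)(X(t_n))]$ does not depend on $n$. Comparing $n=0$ with $n=N$ and using Proposition 1, we obtain

$$
S_{-1}:=\mathbb E\big[(w_0\phi_0)(X(t_0))\big]=\mathbb E\big[(L\phi)(X(1))\big]=\int L\phi\,dp. \tag{12}
$$

Let $A_n=\frac1K\sum_kW_n^{(k)}$ be the average weight in generation $n$. With an empty product equal to $1$, put

$$
S_n=\frac1K\sum_{k=1}^K A_0\cdots A_{n-1}\,W_n^{(k)}\phi_n(X_n^{(k)}),\qquad 0\le n\le N. \tag{13}
$$

Given the earlier generations, the $K$ summands in (13) are independent and lie in $[0,D]$, where $D=C^{N+2}$. Each has conditional mean $S_{n-1}$. For $n=0$ this is the definition in (12). For $n\ge1$, averaging over the parent and the proposal gives

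$$
A_0\cdots A_{n-1}\sum_{j=1}^K\frac{W_{n-1}^{(j)}}{KA_{n-1}}\,\phi_{n-1}(X_{n-1}^{(j)})=S_{n-1}. \tag{14}
$$

(If $A_{n-1}=0$, then $S_{n-1}$ and all the summands vanish.) Applying (4) conditionally, we get

$$
\mathbb P\big(|S_n-S_{n-1}|>\varepsilon\big)\le2e^{-2K\varepsilon^2/D^2},\qquad 0\le n\le N.
$$

The right side is summable in $K$. By the Borel–Cantelli lemma, each of these $N+1$ differences tends to zero almost surely. Adding them and displaying the dependence on $\phi$, we find

$$
S_N(\phi)\xrightarrow{\ \rm a.s.\ }\int L\phi\,dp .
$$

In particular, $S_N(1)\to\int L\,dp>0$ almost surely. Whenever $S_N(1)>0$, none of the weight sums in Algorithm 1 is zero, and

$$
\int\phi\,d\hat p_K=\frac{S_N(\phi)}{S_N(1)},
$$

because the factor $A_0\cdots A_{N-1}$ cancels. The proposition follows. $\square$

## Appendix C. Distributed Implementation

This appendix is not needed for the main theorem.

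### C.1. Nested TFTF

The nested sampler (Qu and Liu, 2026, Appendix E) has $M$ nodes of $K$ particles each, initialized independently as in Algorithm 1. Node $i$ carries a weight $\lambda_n^{(i)}$, initially the average of its particle weights.

Before each step, the effective sample size of the node weights is compared with a threshold. If it falls below the threshold, the nodes are resampled multinomially and their weights are reset to $1$. Each node then independently performs one step of Algorithm 1 and multiplies its weight by the average of its new particle weights.

Write $\bar W_n^{(i,k)}$ for the particle weights normalized within node $i$. The output $\hat p_{M,K}$ puts mass proportional to $\lambda_N^{(i)}\bar W_N^{(i,k)}\rho(X_N^{(i,k)})$ at $T(X_N^{(i,k)})$. Qu and Liu prove the following statement for continuous $\phi$ when the nodes are resampled at every step.

**Proposition 3** (Proof in Appendix C.2). *Under the hypotheses of Proposition 2, for any fixed $K\ge1$ and any choice of thresholds, $\int\phi\,d\hat p_{M,K}\to\mathbb E_{p_{\rm data}(\cdot|y)}[\phi]$ almost surely as $M\to\infty$.*

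### C.2. Proof of Proposition 3

After resampling the nodes, reset their weights to the previous average weight instead of $1$. As long as that average is positive, this changes all node weights by a common positive factor, which affects neither the later decisions nor the output. Now $0\le\lambda_n^{(i)}\le C^{n+1}$. With $\phi_n$, $S_{-1}$ and $D$ as in Appendix B, set

$$
V_n^{(i)}=\lambda_n^{(i)}\sum_{k=1}^K\bar W_n^{(i,k)}\phi_n(X_n^{(i,k)})\in[0,D],\qquad S_n=\frac1M\sum_{i=1}^MV_n^{(i)} .
$$

The $V_0^{(i)}$ are independent with mean $S_{-1}$. For $n\ge1$, condition on the earlier generations. They determine whether the nodes are resampled, and in either case the $V_n^{(i)}$ are conditionally independent.

If the nodes are not resampled, the calculation (14) within node $i$ shows that $V_n^{(i)}$ has conditional mean $V_{n-1}^{(i)}$. If they are resampled, averaging also over the parent node gives conditional mean $S_{n-1}$. In both cases $S_n$ has conditional mean $S_{n-1}$.

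Inequality (4), with $M$ in place of $K$, and the Borel–Cantelli lemma give $S_N(\phi)\to\int L\phi\,dp$ almost surely. Hence, almost surely, $S_N(1)>0$ for all large $M$. For these $M$, every average node weight is positive, and $\int\phi\,d\hat p_{M,K}=S_N(\phi)/S_N(1)$. $\square$
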